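# The random walk on frequent sets in dense data: rapid mixing with four omitted items, but not with five

Claude

*Autonomous unpublished manuscript*

**Abstract** Boley and Grosskreutz count frequent sets with a Markov chain that adds and removes single items. We ask how dense a dataset must be for this chain to converge quickly at every frequency threshold. If each transaction omits at most four items, the chain mixes in time polynomial in the number of items, regardless of the number of transactions. The degree of our polynomial is very large. If five omitted items are allowed, the chain started at the empty set can have constant bias for exponentially many steps. The positive result uses a principle valid for all datasets: if single items have small bias from a random start, under every conditioning on other items, then the chain mixes rapidly in total variation.

**Keywords** Frequent itemsets · Markov chain Monte Carlo · Mixing time · Dense data

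## 1 Introduction

The number of frequent sets of a dense dataset can be far too large to find by listing. Boley and Grosskreutz [2] therefore estimate it with a random walk on the frequent sets. They show that the walk can need exponential time to mix, but obtain good estimates from short runs, and they offer two explanations. First, their bad example is artificial. Second, their estimator only requires the walk to contain a given item with nearly the right probability. This *bias* may become small long before the total variation distance does.

We examine both explanations. As a measure of density we use the *defect* of a dataset, the largest number of items that any transaction omits.

**Problem 1 (DENSE MIXING)** For which $d$ does the walk mix in polynomial time on all datasets of defect at most $d$, at all thresholds? Can the bias converge much faster than the distribution?

The answer to the first question is: exactly for $d\le4$. Section 2 gives the context and Sect. 3 the definitions. Section 4 constructs datasets of defect five on which even the bias stays constant for exponential time. Section 5 shows that bias and total variation converge on polynomially equivalent time scales, provided that we consider random starting states and all conditionings of the dataset. Section 6 studies a soft version of the frequency constraint. In Sect. 7 we return to the hard constraint and prove rapid mixing for defect at most four. Section 8 concludes.

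## 2 Motivation

### 2.1 Datasets of small defect

A set is supported by a transaction when it avoids the items that the transaction omits. For defect $d$, the support is thus a polynomial of degree at most $d$, with nonnegative coefficients, in the indicators of the unselected items. Every such multilinear polynomial with integer coefficients arises in this way.

**Example 2** For defect one, the frequent sets are the solutions of a knapsack inequality, and every integer knapsack inequality occurs. For an example of defect three, let the items be the edges of a graph. For each triangle, take a transaction omitting its three edges. The complements of the $f$-frequent sets are the subgraphs with at least $f$ triangles, and the walk flips single edges subject to this constraint.

### 2.2 Related work and objections

The closest result is that of Morris and Sinclair [14], who proved that the walk on knapsack solutions mixes in $O(n^{9/2+\epsilon})$ steps. This settles defect one. We know of no earlier polynomial bound covering defect two. For general monotone families, Ding and Mossel [6] and Chen and Peres [5] give bounds that are polynomial in the inverse density $2^n/|\mathcal F|$. Here that quantity is typically exponential.

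Soft constraints with pairwise interactions are ferromagnetic two-spin systems; see Guo and Lu [8] and Feng, Guo and Yang [7]. Bhamidi, Bresler and Sly [1] treat soft constraints on subgraph counts. These results do not concern the walk confined to a level set. The convexity calculation that separates four from five is the one behind the replica symmetric region of Lubetzky and Zhao [13], taken at $p=1/2$.

We also borrow several techniques:

- The induction in Sect. 5 is a form of the martingale method [12]. It is related to the local-to-global principle for Poincaré inequalities in [3].
- Lemma 5 is a correlation decay recursion in the style of [15, 8].
- The process in Sect. 6.2 is the negative-fields localization of Chen and Eldan [4].
- The intermediate sets in Lemma 7 resemble those in canonical path arguments [9].

The main new step is the passage from soft constraints to the hard constraint in Sects. 6.3 and 7.

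One may object that defect four is much denser than the usual benchmark data. This is true. Our purpose is to determine exactly how far this form of density guarantees convergence.

## 3 Preliminaries

### 3.1 Frequent sets and minors

Let $\mathcal D$ be a multiset of subsets of a set $E$ of $n$ items. Write $\mathcal D[F]$ for the transactions containing $F$. For $1\le f\le|\mathcal D|$ put
$$\mathcal F=\{F\subseteq E:|\mathcal D[F]|\ge f\}.$$
This family is closed under taking subsets. The defect is $\max_{D\in\mathcal D}|E\setminus D|$.

For $I\in\mathcal F$ and $O\subseteq E\setminus I$, the family
$$\{F\setminus I: F\in\mathcal F,\ I\subseteq F,\ F\cap O=\emptyset\}$$
is a *minor* of $\mathcal F$. Its *free items* are those outside $I\cup O$. It is the frequent set family of $\mathcal D[I]$ restricted to the free items, so taking minors does not increase the defect.

### 3.2 The Markov chain

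Two members of $\mathcal F$ are *adjacent* if they differ in one item. The chain of [2] moves to each adjacent member with probability $1/(2n)$ and otherwise stays put. On minors we keep the same probability $1/(2n)$. The transition matrix $P$ is symmetric and has eigenvalues in $[0,1]$. The stationary distribution $\nu$ is uniform.

Inner products, norms and variances of functions on $\mathcal F$ refer to $\nu$. Put
$$\mathcal E(g)=\langle g,(I-P)g\rangle=\frac1{2n|\mathcal F|}\sum_{\{F,F'\}\text{ adjacent}}(g(F)-g(F'))^2 .$$
The *relaxation time* $t_{\rm rel}$ is the least $R\ge0$ such that $\operatorname{Var}g\le R\,\mathcal E(g)$ for all $g$. The time $\tau(\epsilon)$ needed to reach total variation distance $\epsilon$ from the worst start satisfies [11, Ch. 12]
$$\tau(\epsilon)\le\lceil t_{\rm rel}\ln(|\mathcal F|/\epsilon)\rceil.\tag{1}$$

Let $\chi_v(F)$ indicate $v\in F$. The *bias* of $v$ after $t$ steps from $F$ is $|P^t\chi_v(F)-\mathbb E_\nu\chi_v|$. Thus $\operatorname{Var}(P^t\chi_v)$ is the mean squared bias from a uniformly random start. For accuracy $\epsilon$, the estimator of [2] starts at $\emptyset$ and needs bias at most $\epsilon/(12n)$ on certain minors with $I=\emptyset$.

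## 4 Five omitted items

In the slow example of [2], transactions omit a constant fraction of the items, and the bound concerns total variation from the worst start. We show that five omitted items suffice to spoil the bias from the start that the estimator uses.

**Theorem 3** *There is $\delta_0>0$ such that, for all sufficiently large $n$ divisible by three, some dataset of defect five with $O(n^5)$ transactions and some threshold satisfy*
$$P^t\chi_v(\emptyset)\le\mathbb E_\nu\chi_v-\delta_0\qquad\text{for all items $v$ and all }t\le e^{\delta_0n}.$$

*Proof* Let $H$ be the binary entropy in nats, and put $\psi(u)=H(u^{1/5})$ for $1/32<u<1$. With $\xi=u^{1/5}$ and $y=\ln(\xi/(1-\xi))>0$,
$$\psi'(u)=-\frac{y}{5\xi^4}<0,\qquad \psi''(u)=\frac{4y-1-e^y}{25\xi^9}.$$
The last numerator is negative at $y=0$, positive at $y=1$, and has positive derivative in between. Hence there is $u_1$ with $\psi''(u_1)=0<\psi'''(u_1)$.

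By Taylor's formula, $\psi(u_1+2a)+2\psi(u_1-a)>3\psi(u_1)$ for some small $a>0$. Choose $u_0$ slightly below $u_1$, so that
$$\psi''(u_0)<0,\qquad \psi(u_0+2a)+2\psi(u_0-a)>3\psi(u_0).\tag{2}$$
Put $\xi_0=u_0^{1/5}>1/2$.

Divide the items into three blocks of size $N=n/3$. For each block and each ordered 5-tuple of its items, repetitions allowed, take a transaction omitting those items. Set $f=\lceil3u_0N^5\rceil$.

The *profile* $(\xi_1,\xi_2,\xi_3)$ of a set records the fraction of each block that lies outside the set. The set is frequent exactly when $\sum\xi_i^5\ge3u_0$. There are $(N+1)^3$ profiles, and the number of sets with a given profile is $\exp(N\sum H(\xi_i)+O(\ln N))$.

*The stationary distribution.* By (2) and upward rounding, there is a constant $\sigma>0$ such that, for large $N$, some frequent profile has $\sum H(\xi_i)\ge3H(\xi_0)+2\sigma$. Hence $\sum H(\xi_i)\ge3H(\xi_0)+\sigma$ with $\nu$-probability $1-o(1)$.

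Since $H$ is concave and decreases on $[1/2,1]$, the mean of the $\xi_i$ is then at most $\xi_0-3\delta$, for any sufficiently small constant $\delta>0$. By symmetry,
$$\mathbb E_\nu\chi_v\ge1-\xi_0+3\delta-o(1).$$

*A trap.* Measure the distance of a profile from $(\xi_0,\xi_0,\xi_0)$ in the maximum norm. Expand $\psi$ around $u_0$, using $\psi'(u_0)<0$ and $\psi''(u_0)<0$. For small $\delta$, every frequent profile within distance $\delta$ satisfies
$$\sum H(\xi_i)\le3H(\xi_0)-c'\sum(\xi_i-\xi_0)^2,$$
where $c'>0$ is a constant.

Choose $\delta'<\delta/2$ so that all profiles within distance $\delta'$ have $\sum H(\xi_i)\ge3H(\xi_0)-c'\delta^2/8$. The profile of the walk is itself a reversible chain. Its transition probabilities, for any number of steps, are therefore at most the ratio of the stationary weights of target and source.

Starting within distance $\delta'$, the probability of visiting a profile at distance between $\delta/2$ and $\delta$ in $t$ steps is consequently at most $tN^{O(1)}e^{-c'\delta^2N/8}$. With probability $1-o(1)$, the walk stays within distance $\delta$ for exponential time.

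*Entering the trap.* Couple the walk from $\emptyset$ with the unconstrained walk, which resamples a random item in each step. They agree as long as the unconstrained walk has all $\xi_i\ge\xi_0$. For the unconstrained walk,
$$\mathbb E\,\xi_i(t)=\tfrac12\big(1+(1-1/n)^t\big).$$
Let $t_1=O(n)$ be the first time at which this is at most $\xi_0+\delta'/2$.

Changing one step changes $\xi_i(t)$ by at most $2/N$. By the bounded differences inequality, with probability $1-o(1)$ all $\xi_i(t)$ with $t\le t_1$ are within $\delta'/4$ of their means. On this event the walks agree up to time $t_1$, when they are within distance $\delta'$.

Thus, for exponentially many steps, all $\xi_i\ge\xi_0-\delta$ with probability $1-o(1)$. Symmetry gives $P^t\chi_v(\emptyset)\le1-\xi_0+\delta+o(1)$, and the theorem follows. ∎

## 5 Bias and mixing time

Small total variation distance implies small bias. The following converse requires no assumption on the defect. It applies at a bias of the same order as the one required in [2].

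**Theorem 4** *Let $T\ge1$. Suppose that in every minor of $\mathcal F$, every item satisfies $\operatorname{Var}(P^T\chi_v)\le(12n)^{-2}$. Then every minor, including $\mathcal F$, has relaxation time at most $3nT$.*

*Proof* Let $R_k$ be the largest relaxation time of a minor with at most $k$ free items. Then $R_0=0$.

Consider such a minor with at least two members. A uniformly random member has expected size at least $1/2$, so some item $v$ has $q=\mathbb E_\nu\chi_v\ge1/(2n)$. Closure under subsets gives $q\le1/2$. Hence $\phi=\chi_v-q$ satisfies $\|\phi\|^2\ge1/(4n)$.

Let $g$ have mean zero. Since $(1-\lambda^T)^2\le T(1-\lambda)$ for $\lambda\in[0,1]$, we have $\|(I-P^T)g\|^2\le T\mathcal E(g)$. Write
$$\langle g,\phi\rangle=\langle(I-P^T)g,\phi\rangle+\langle g,P^T\phi\rangle.$$
Cauchy–Schwarz and the hypothesis yield
$$\operatorname{Var}\big(\mathbb E[g\mid\chi_v]\big)=\frac{\langle g,\phi\rangle^2}{\|\phi\|^2}\le2T\mathcal E(g)+\frac{\operatorname{Var}g}{18n}.$$

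Conditioning on $\chi_v$ gives two minors with fewer free items. The weighted average of their forms $\mathcal E$ is at most $\mathcal E(g)$, so $\mathbb E\operatorname{Var}(g\mid\chi_v)\le R_{k-1}\mathcal E(g)$. The law of total variance now gives
$$\Big(1-\frac1{18n}\Big)R_k\le R_{k-1}+2T.$$
Therefore $R_n\le2nT(1-1/(18n))^{-n}\le3nT$. ∎

By (1), the mixing time is $O(n^2T)$ for constant $\epsilon$. So on a class of datasets closed under minors, this bias condition holds after polynomially many steps exactly when the chain mixes in polynomial time.

## 6 Soft frequency constraints

To verify the hypothesis of Theorem 4, we first replace the frequency constraint by an exponential penalty.

### 6.1 An influence bound

Let $V$ be a finite set of items. A *weighting* assigns $w_S\ge0$ to every nonempty $S\subseteq V$ with $|S|\le4$. Other sets have weight zero. Let $x_S(F)$ indicate $S\cap F=\emptyset$, and abbreviate $x_{\{v\}}$ to $x_v$. For $0<z\le1$ define a distribution on all subsets of $V$ by
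$$\mu_{w,z}(F)\propto z^{|F|}\exp\Big(\sum_Sw_Sx_S(F)\Big).$$
Put $d_w(v)=\sum_{S\ni v}w_S$ and $q_v=\mu_{w,z}(v\in F)$.

Fix $u\in V$. For $0\le s\le1$ define a weighting on $V\setminus\{u\}$ by $w^s_S=w_S+s\,w_{S\cup\{u\}}$. Write $\mathbb E^s$ for expectation under $\mu_{w^s,z}$. The cases $s=0$ and $s=1$ correspond to conditioning on $u\in F$ and $u\notin F$, respectively. Differentiating the logarithm of the normalizing constant in $s$ gives
$$q_u=\frac z{z+e^y},\qquad y=\int_0^1\sum_{S\ni u}w_S\,\mathbb E^s[x_{S\setminus\{u\}}]\,ds\ \ge\ \frac{d_w(u)}8.\tag{3}$$
The inequality holds because each item is absent with probability at least $1/2$, whatever the state of the others.

**Lemma 5** *There are absolute constants $0<c\le1/8$ and $C$ such that, for every weighting $w$, every $0<z\le1$ and every $S$ with $|S|\le4$, all covariances $\operatorname{Cov}(x_S,x_v)$ under $\mu_{w,z}$ are nonnegative, and*
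$$\sum_ve^{c\,d_w(v)}\operatorname{Cov}(x_S,x_v)\le4Cz.$$

*Proof* For $y\ge0$ we have $1+e^y-3y\ge(y-2)^2/2+y^3/6>0$. Hence a sufficiently small $c>0$ satisfies
$$\kappa:=\sup_{y\ge0}\frac{3y\,e^{8cy}}{1+e^y}<1.$$
Let $C=1/(1-\kappa)$ and $J_S(v)=\mathbb E[x_v\mid x_S=1]-\mathbb E x_v$. We prove by induction on $|V|$ that
$$J_S(v)\ge0,\qquad \sum_ve^{c\,d_w(v)}J_S(v)\le C|S|z.$$
This suffices, since $\operatorname{Cov}(x_S,x_v)=\mathbb E[x_S]J_S(v)$. For $S=\emptyset$ there is nothing to prove.

Let $S=\{u\}$. Then $J_S(u)=q_u$, and for $v\ne u$,
$$J_S(v)=q_u(\mathbb E^1x_v-\mathbb E^0x_v)=q_u\int_0^1\sum_{S'\ni u}w_{S'}\,\mathbb E^s[x_{S'\setminus\{u\}}]\,J^s_{S'\setminus\{u\}}(v)\,ds,$$
where $J^s$ refers to $w^s$. This is nonnegative by induction. Moreover, $d_w(v)\le d_{w^s}(v)+d_w(u)$ and $|S'\setminus\{u\}|\le3$. Induction and (3) give
$$\sum_ve^{c\,d_w(v)}J_S(v)\le\frac{z\,e^{8cy}(1+3Czy)}{z+e^y}\le z(1+C\kappa)=Cz.$$
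In the second inequality we used $e^{8cy}\le e^y$ and $z/(z+e^y)\le1/(1+e^y)$.

For larger $S$, choose $u\in S$. Then $J_S(v)=J_{\{u\}}(v)+J^1_{S\setminus\{u\}}(v)$, where the last term is zero for $v=u$. Since $d_{w^1}(v)=d_w(v)$ for $v\ne u$, induction completes the proof. ∎

### 6.2 Growing a sample

Until the end of Sect. 7.1, let $\mathcal F$ be the frequent set family of a dataset of defect at most four on items $V$, where $1\le|V|\le n$. We may delete infrequent items, so assume that all singletons are frequent.

For nonempty $S$, let $a_S$ be the number of transactions omitting exactly $S$, divided by $|\mathcal D|-f+1/2$. Define the *loss*
$$L(F)=\sum_Sa_S(1-x_S(F)).$$
Then
$$\mathcal F=\{F:L(F)\le1\},\qquad\sum_Sa_S\le\sum_vL(\{v\})\le n.$$

For $\beta\ge0$ let $\mu_\beta(F)=e^{-\beta L(F)}/Z_\beta$ on all subsets of $V$. Call $h_\beta(F)=\beta(1-L(F))$ the *height* of $F$. Since $Z_\beta\ge|\mathcal F|e^{-\beta}$,
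$$\mu_\beta(F)=\alpha_\beta\frac{e^{h_\beta(F)}}{|\mathcal F|},\qquad\text{where }\alpha_\beta=\frac{|\mathcal F|e^{-\beta}}{Z_\beta}\le1.\tag{4}$$
Thus a set of small height is never much more likely under $\mu_\beta$ than a frequent set is under $\nu$.

Draw a set from $\mu_\beta$ and reveal its items at independent uniform times in $[0,1]$. Suppose that $G$ has been revealed by time $t<1$, and put $z=1-t$. The remaining part $R\subseteq V\setminus G$ has conditional probability proportional to
$$z^{|R|}\exp\Big(\sum_Sw^{\beta,G}_Sx_S(R)\Big),\qquad w^{\beta,G}_S=\beta a_Sx_S(G).\tag{5}$$
The revealed set is therefore a Markov process. It acquires $v\notin G$ at rate $r_v^\beta(G,t)=q_v/z$, where $q_v$ refers to $w=w^{\beta,G}$ and $z$. Items of $G$ do not affect this probability, because they belong to no set of positive weight. By (3),
$$r_v^\beta(G,t)\le e^{-d_w(v)/8}\le1.\tag{6}$$

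Let $\beta\le\beta'$ and $Y\subseteq X$. Then $w=w^{\beta,X}$ is at most $w'=w^{\beta',Y}$ in every coordinate. Interpolate linearly between these weightings. The derivative of $q_v$ is $-\sum_S(w'_S-w_S)\operatorname{Cov}(x_S,x_v)$, and all intermediate degrees are at least $d_w(v)$. Lemma 5 therefore shows that each difference below is nonnegative, and that
$$\sum_{v\notin X}e^{c\,d_w(v)}\big(r_v^\beta(X,t)-r_v^{\beta'}(Y,t)\big)\le4C\|w'-w\|_1.\tag{7}$$

We realize all these processes together. Let $\omega$ be a Poisson process of unit intensity on $[0,1]\times V\times[0,1]$. Start at $\emptyset$ and process its points $(t,v,u)$ in order of time. If the current set is $G$, add $v\notin G$ when $u\le r_v^\beta(G,t)$.

Denote the resulting process by $F_t^\beta(\omega)$. Then $F_1^\beta(\omega)$ has law $\mu_\beta$. By the nonnegativity in (7), $F_t^\beta(\omega)$ shrinks when $\beta$ increases and grows when points are added to $\omega$.

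### 6.3 Linked pairs

A *linked pair* $(X_t,Y_t)$ is of one of two types:

1. $X_t=F^\beta_t(\omega)$ and $Y_t=F^{\beta'}_t(\omega)$, where $\beta'=\beta+1/n$. We put $t_0=0$.
2. $X_t=F^\beta_t(\omega+p)$ and $Y_t=F^\beta_t(\omega)$, where $p$ is an independent, uniformly random extra point. We put $\beta'=\beta$ and let $t_0$ be the time of $p$.

In both cases $Y_t\subseteq X_t$, and $Y_1$ has law $\mu_{\beta'}$. Measure the disagreement by
$$\Delta_t=\|w^{\beta',Y_t}-w^{\beta,X_t}\|_1+|X_t\setminus Y_t|.$$
For every set $R$,
$$\beta\big(L(X_t\cup R)-L(Y_t\cup R)\big)\le\beta\big(L(X_t)-L(Y_t)\big)\le\Delta_t.$$
Consequently,
$$h_{\beta'}(Y_t\cup R)\le h_\beta(X_t\cup R)+\Delta_t+(\beta'-\beta).\tag{8}$$

**Lemma 6** *There is an absolute constant $0<\theta\le1$ such that every linked pair satisfies, for all $K>0$,*
$$\mathbb P\Big[\sup_{t\ge t_0}\Delta_t>K\Big]\le3e^{-\theta K}.$$

*Proof* For type 1, $\Delta_0\le1$. For type 2, $\Delta_{t_0}=0$ unless the extra point adds its item $v$. In that case $\Delta_{t_0}=d_w(v)+1$, where $w$ is the weighting just before $t_0$. By (6), this has conditional probability at most $e^{-d_w(v)/8}$. In both cases $\mathbb E e^{c\Delta_{t_0}}\le1+e^c\le3$.

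After $t_0$, the disagreement increases only when $X$ acquires an item $v$ and $Y$ does not. The increase is $d_w(v)+1$, with $w=w^{\beta,X_t}$. Its rate $\rho_v$ is the difference appearing in (7). For $0\le s\le c$, convexity and (7) give
$$\sum_v\rho_v\big(e^{s(d_w(v)+1)}-1\big)\le\frac sc\sum_v\rho_ve^{c(d_w(v)+1)}\le\Lambda s\Delta_t,\qquad\Lambda=\frac{8C}c.$$
Hence $\exp(ce^{-\Lambda t}\Delta_t)$ is a supermartingale for $t\ge t_0$, conditionally on $t_0$. The maximal inequality proves the claim with $\theta=ce^{-\Lambda}$. ∎

We next connect the two final sets by a path inside $\mathcal F$ that overuses no state. For $g:\mathcal F\to[0,1]$, let $\gamma(F)$ be the maximum of $|g(F)-g(F')|$ over members $F'$ adjacent to $F$. Put $\Gamma(g)=\mathbb E_\nu\gamma$.

**Lemma 7** *For every linked pair, every $g:\mathcal F\to[0,1]$ and every $K\ge1$,*
$$\mathbb E\big[\,|g(X_1)-g(Y_1)|\,;\ X_1\in\mathcal F,\ h_\beta(X_1)\le3K\big]\le\eta,$$
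*where $\eta=e^{8K}\Gamma(g)+4n^2e^{-\theta K}$.*

*Proof* Condition on $t_0$. For $t\ge t_0$ put
$$U_t=Y_t\cup(X_1\setminus X_t)=X_1\setminus(X_t\setminus Y_t).$$
We first show that
$$\mathbb P[U_t=G,\ \Delta_t\le K]\le e^K\mu_{\beta'}(G)\qquad\text{for all }G.\tag{9}$$
For $t=1$ this follows from $U_1=Y_1$.

For $t<1$, condition on the history up to $t$, and write $w=w^{\beta,X_t}$ and $w'=w^{\beta',Y_t}$. The laws of $X_1\setminus X_t$ and $Y_1\setminus Y_t$ are given by (5). Call their normalizing constants $Q$ and $Q'$. The unnormalized weights of the first law are at most those of the second. Also,
$$Q'\le e^{\|w'-w\|_1}(1+z)^{|X_t\setminus Y_t|}Q\le e^{\Delta_t}Q.$$
So each value of $X_1\setminus X_t$ has at most $e^{\Delta_t}$ times the conditional probability of the same value of $Y_1\setminus Y_t$. Adjoining $Y_t$ and averaging proves (9).

Divide $[t_0,1]$ into $M=\lceil e^K\rceil$ equal intervals, with endpoints $t_0,\dots,t_M$. The probability that some interval contains two points of $\omega$ is at most $n^2e^{-K}$. By Lemma 6, outside an event of probability at most $4n^2e^{-\theta K}$, this does not happen and $\Delta_t\le K$ throughout.

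In that case, consecutive sets in the sequence
$$X_1,\ U_{t_0},\ U_{t_1},\ \dots,\ U_{t_M}=Y_1$$
differ in at most one item. If $X_1$ is frequent, so are all these subsets of it. If also $h_\beta(X_1)\le3K$, then (8) gives $h_{\beta'}(U_{t_k})\le5K$ for all $k$.

Now $|g(X_1)-g(Y_1)|\le\sum_{k=0}^M\gamma(U_{t_k})$. By (9) and (4), each summand has expectation at most $e^{6K}\Gamma(g)$ on the event under consideration. Finally, $M+1\le e^{2K}$. ∎

## 7 Rapid mixing

### 7.1 Following the threshold

For a given $\omega$, we increase $\beta$ until the sample first becomes frequent. Adding a point to $\omega$ changes this set along a chain of linked pairs, all at small height. Independence in $\omega$ can then be turned into a variance bound on $\mathcal F$.

We use the Poincaré inequality for Poisson processes [10, Theorem 18.7]. In our setting it states that every bounded measurable functional $\Phi$ satisfies
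$$\operatorname{Var}\Phi(\omega)\le|V|\,\mathbb E\big(\Phi(\omega+p)-\Phi(\omega)\big)^2.\tag{10}$$

**Proposition 8** *There are absolute constants $B$ and $n_0$ such that, for $n\ge n_0$, every frequent set family $\mathcal F$ of defect at most four on at most $n$ items and every $g:\mathcal F\to[0,1]$ satisfy*
$$\operatorname{Var}g\le n^B\,\Gamma(g)+\frac1{288n^2}.$$

*Proof* Let $J=4n^2$ and $\beta_j=j/n$ for $0\le j\le J$. Write
$$F_j=F_1^{\beta_j}(\omega),\qquad F_j^+=F_1^{\beta_j}(\omega+p),\qquad h_j=h_{\beta_j}.$$
The pairs $(F_j,F_{j+1})$ and $(F_j^+,F_j)$ are the final sets of $2J+1$ linked pairs.

Let $j^*$ be the first index for which $F_j$ is frequent, and let $j^+$ be the first for which $F_j^+$ is frequent. Define $\Phi(\omega)=g(F_{j^*})$, or zero if there is no such index.

For $1\le K\le n$, call the outcome *$K$-regular* if all $2J+1$ pairs have $\Delta_1\le K$ and $L(F_J)\le1/2$. Since $\beta_J=4n$ and $Z_{\beta_J}\ge1$, the last condition fails with probability at most $2^ne^{-2n}\le e^{-n}$. By Lemma 6,
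$$\mathbb P[\text{not $K$-regular}]\le28n^2e^{-\theta K}\le7\eta,\tag{11}$$
with $\eta$ as in Lemma 7. For a regular outcome, $L(F_J^+)\le1/2+K/(4n)<1$. Both indices then exist, and $j^*\le j^+$.

*Step 1: $\Phi$ has small variance.* Consider a $K$-regular outcome. For $j<j^+$, the set $F_j^+$ is infrequent and has height at most zero. Hence $h_j(F_j)\le K$ by (8). If $j^+\ge1$, another application of (8) gives
$$h_{j^+}(F_{j^+}^+)\le h_{j^+}(F_{j^+})\le2K+1\le3K.$$
If $j^+=0$, these heights are zero. In the sequence
$$F_{j^*},\ F_{j^*+1},\ \dots,\ F_{j^+},\ F^+_{j^+},$$
consecutive sets therefore form linked pairs whose larger set is frequent and has height at most $3K$.

Bound the sum over this random selection of pairs by the sum over all $2J+1$ pairs, each restricted to the event in Lemma 7. Together with (11), this gives
$$\mathbb E|\Phi(\omega+p)-\Phi(\omega)|\le(2J+8)\eta.$$
Since $0\le\Phi\le1$, inequality (10) yields
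$$\operatorname{Var}\Phi\le16n^3\eta.\tag{12}$$

*Step 2: some $\mu_{\beta_j}$ dominates $\nu$.* Take $K_0=\theta^{-1}\ln(56n^2)$, which lies in $[1,n]$ for large $n$. By (11), the outcome is $K_0$-regular with probability at least $1/2$. In that case $h_{j^*}(F_{j^*})\le K_0+1$, by (8) if $j^*\ge1$ and trivially otherwise.

Hence some fixed index $i$ satisfies
$$\mathbb P[F_i\in\mathcal F,\ h_i(F_i)\le K_0+1]\ge\frac1{2J+2}.$$
By (4), the left side is at most $\alpha_{\beta_i}e^{K_0+1}$. Thus $\alpha_{\beta_i}\ge n^{-B_0}$ for an absolute constant $B_0$, which does not depend on $K$. Using (4) again,
$$\nu(F)\le n^{B_0}e^{-h_i(F)}\mu_{\beta_i}(F)\qquad(F\in\mathcal F).\tag{13}$$

*Step 3: transfer to $\nu$.* Let $\mathcal A$ be the event that $F_i$ is frequent and $h_i(F_i)\le K$. On $\mathcal A$ we have $j^*\le i$. For $j^*\le j<i$, the set $F_j$ is frequent. Its height is at most $h_i(F_i)$, because $F_j\supseteq F_i$ and $\beta_j\le\beta_i$. Lemma 7 gives
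$$\mathbb E\big[\,|g(F_i)-\Phi|\,;\mathcal A\big]\le J\eta.$$

Frequent sets have nonnegative height. Splitting them according to whether $h_i\le K$, and using (12) and (13), we obtain
$$\begin{aligned}\operatorname{Var}g&\le\mathbb E_\nu(g-\mathbb E\Phi)^2\\&\le n^{B_0}\Big(e^{-K}+\mathbb E\big[(g(F_i)-\mathbb E\Phi)^2;\mathcal A\big]\Big)\\&\le n^{B_0}\big(e^{-K}+2J\eta+2\operatorname{Var}\Phi\big)\ \le\ 41n^{B_0+3}\eta.\end{aligned}$$

Choose $K=\theta^{-1}(B_0+8)\ln n$, which lies in $[1,n]$ for large $n$. The second term of $\eta$ then contributes $164n^{-3}$, and the first contributes $n^{O(1)}\Gamma(g)$. This proves the proposition for sufficiently large $n_0$. ∎

### 7.2 Main result

**Theorem 9** *There is an absolute constant $A$ such that, for every dataset of defect at most four on $n$ items, every threshold and every $0<\epsilon<1$,*
$$\tau(\epsilon)\le An^A\big(1+\ln(1/\epsilon)\big).$$

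*Proof* For $n<n_0$ there are only finitely many families, each with an ergodic chain. They are covered by enlarging $A$.

Let $n\ge n_0$. Every minor has defect at most four, so Proposition 8 applies to it. A minor with a single member needs no argument. In any other minor, take $g=P^T\chi_v$, which has values in $[0,1]$.

Since $(1-\lambda)\lambda^{2T}\le1/(2T)$ on $[0,1]$, we have $\mathcal E(g)\le1/(2T)$. Hence
$$\Gamma(g)^2\le\mathbb E_\nu\gamma^2\le4n\,\mathcal E(g)\le2n/T.$$
For $T=\lceil2\cdot288^2n^{2B+5}\rceil$, Proposition 8 gives $\operatorname{Var}(P^T\chi_v)\le(12n)^{-2}$. Theorem 4 and (1) complete the proof. ∎

The estimator of [2] runs the chain on restrictions of the dataset to initial segments of the items. Theorem 9 applies to each restriction, and total variation bounds the bias. Combining it with the analysis in [2, Sect. 5], and recalling Example 2, gives the following.

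**Corollary 10**

*(a) On datasets of defect at most four, the estimator of Boley and Grosskreutz is a fully polynomial randomized approximation scheme when each walk is run for $\lceil An^A(1+\ln(12n/\epsilon))\rceil$ steps.*

*(b) Fix a pattern graph with at most four edges and no isolated vertices. For every host graph and every attainable $f$, the lazy edge-flip walk on spanning subgraphs with at least $f$ copies of the pattern mixes in time polynomial in the number of host edges.*

## 8 Conclusion

### 8.1 Summary and discussion

Theorems 3 and 9 identify the largest defect that guarantees rapid mixing of the walk on frequent sets. With at most four omitted items, it mixes in polynomial time at every threshold. With five, it can fail even to estimate single-item probabilities from its prescribed start.

Both results depend on the same comparison. The function $(d-1)y$ stays below $1+e^y$ for $d\le4$ and crosses it for $d=5$. Theorem 4 shows in addition that small bias, when required from random starts and on all minors, already forces rapid mixing.

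There are two main limitations. The exponent in Theorem 9 is extremely large, so the theorem does not justify the short heuristic runs used in [2]. For defect one it is also much weaker than the bound in [14]. Secondly, Theorem 4 does not exclude a small bias from the single start $\emptyset$ on a particular slowly mixing dataset.

### 8.2 Directions for future research

#### 8.2.1 Smaller exponents

The largest loss comes from the constant $\theta$ in Lemma 6. Sharper control of the disagreement might lead to a practical bound.

#### 8.2.2 Bias from the empty set

Does Theorem 4 remain true, with a polynomial loss, if the bias is only assumed to be small for walks started at $\emptyset$ in every minor? A positive answer would show that, on classes closed under minors, the weaker convergence requirement of [2] saves at most a polynomial factor.

## References

1. Bhamidi S, Bresler G, Sly A (2011) Mixing time of exponential random graphs. Ann Appl Probab 21
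2. Boley M, Grosskreutz H (2009) Approximating the number of frequent sets in dense data. Knowl Inf Syst 21
3. Chen X, Feng W, Ju Z, Miao T, Yin Y, Zhang X (2025) Faster mixing of the Jerrum–Sinclair chain. In: FOCS
4. Chen Y, Eldan R (2022) Localization schemes: a framework for proving mixing bounds for Markov chains. In: FOCS
5. Chen Y, Peres Y (2026) Mixing time under monotone censoring. arXiv:2609.16515
6. Ding J, Mossel E (2014) Mixing under monotone censoring. Electron Commun Probab 19
7. Feng W, Guo H, Yang M (2026) Rapid mixing in positively weighted restricted Boltzmann machines. arXiv:2604.00963
8. Guo H, Lu P (2018) Uniqueness, spatial mixing, and approximation for ferromagnetic 2-spin systems. ACM Trans Comput Theory 10
9. Jerrum M, Sinclair A (1989) Approximating the permanent. SIAM J Comput 18
10. Last G, Penrose M (2017) Lectures on the Poisson process. Cambridge University Press
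11. Levin DA, Peres Y (2017) Markov chains and mixing times, 2nd edn. American Mathematical Society
12. Lu SL, Yau HT (1993) Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. Commun Math Phys 156
13. Lubetzky E, Zhao Y (2015) On replica symmetry of large deviations in random graphs. Random Struct Algorithms 47
14. Morris B, Sinclair A (2004) Random walks on truncated cubes and sampling 0-1 knapsack solutions. SIAM J Comput 34
15. Weitz D (2006) Counting independent sets up to the tree threshold. In: STOC
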